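# Limits to the local power of separability tests in nonparametric multiple regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the hypothesis that a regression function of $d\ge2$ covariates equals $G(m_1(x_1),\dots,m_d(x_d))$ for a known link $G$. For the additive link there are tests with power against $n^{-1/2}$-alternatives in every dimension. We ask how far this extends to other links. Tests must keep their level uniformly over separable functions with $s>d/2$ bounded derivatives, under a smooth design density on the unit cube. The alternatives are $t_nr$, where $t_n\to0$ and $r$ is one fixed function that is not tangent to the hypothesis.

We construct a $C^\infty$ link and a $C^\infty$ function $r$ for which no test improves on the $d$-dimensional smoothing rate $n^{-2s/(4s+d)}$. Among tame links, which are semialgebraic after coordinatewise transformations, the worst rate is $n^{-s/(2s+1)}$ when $d\ge4$. For $d\ge5$ and an explicit tame link, a polynomial-time test that beats $n^{-2s/(4s+d-2)}$ by a power of $n$ would refute the tensor PCA conjecture. For smooth tame links with a scale invariant model, the rate $n^{-1/2}$ is attainable in all such directions exactly when the link is multi-affine up to coordinatewise transformations. For the other monotone links in this class the optimal rate is $n^{-2s/(4s+1)}$.

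**Key words:** Curse of dimensionality, Goodness-of-fit, Local alternatives, Lower bound, Separable model, Tensor PCA.

# 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=m(X)+\sigma(X)\varepsilon,\tag{1.1}$$

where $X$ takes values in $[0,1]^d$, $d\ge2$, and $\varepsilon$ is independent of $X$ with mean zero and variance one. Neumeyer and Van Keilegom (2008) test hypotheses on $m$ by comparing two empirical distributions of residuals. Their main argument for this approach is its local power. It responds to alternatives of size $n^{-1/2}$ whatever the dimension, while smoothing tests with bandwidth $h$ need size $n^{-1/2}h^{-d/4}$. They work out the additive case. In their Remark 4.5 they propose the same method for separable models

$$m(x)=G\big(m_1(x_1),\dots,m_d(x_d)\big)\tag{1.2}$$

with known link $G$, provided that the components can be recovered by marginal integration.

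Model (1.2) contains only univariate unknown functions, so one may expect that a suitable test detects any fixed direction of departure at rate $n^{-1/2}$. We show that this is false for weak signals $m=t_nr$, for any finite number $s>d/2$ of derivatives. The attainable rates have the form

$$\rho_n(\kappa)=n^{-2s/(4s+\kappa)}=n^{-1/2}h^{-\kappa/4},\qquad h=n^{-2/(4s+\kappa)},$$

where the effective dimension $\kappa$ depends on the link. The table lists the results for tests with uniform level. Its terms are defined in Sections 2–4.

| Class of links | Attainable $\kappa$ | Matching lower bound in one fixed smooth direction |
|---|---|---|
| all continuous links | $d$ | for one $C^\infty$ link |
| tame | $2$ | for an explicit analytic link, if $d\ge4$ |
| monotone | $1$ | for all smooth, tame, scale invariant links outside the next class |
| essentially multi-affine | $0$ | (parametric rate) |

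For the link in the second row and $d\ge5$, polynomial-time tests need $\kappa\ge d-2$ if the tensor PCA conjecture holds. So the curse of dimensionality can return for statistical reasons, and conditionally also for computational ones.

Tests with power at rate $n^{-1/2}$ were given by Stute (1997) for parametric models and by Stute and Zhu (2005) for single-index models. Escanciano (2026) gives a recent general framework for tests with infinite-dimensional nuisance parameters. Gozalo and Linton (2001) test generalized additivity by smoothing. The test of Chen and Van Keilegom (2009) has power at rate $n^{-1/2}h^{-d/4}$ for a wide class of semiparametric hypotheses. Minimax lower bounds are found in Guerre and Lavergne (2002), Ingster and Suslina (2003), Abramovich, De Feis and Sapatinas (2009) and Sang, Lin and Zhu (2026). They mix over alternatives that oscillate more and more quickly, and so do not limit the power in a fixed direction.

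Here the mixture lies in the hypothesis. It is classical that weak limits of a hypothesis cannot be distinguished from it [Le Cam and Schwartz (1960), Donoho (1988), Ermakov (2014)], and Shah and Peters (2020) prove a related impossibility result for conditional independence. Those results are qualitative. Oscillating nuisance functions are also known to prevent root-$n$ inference below a smoothness threshold [Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)]. The loss found here does not disappear above any finite threshold. We know of no earlier lower bound of this kind for (1.2).

Section 2 gives the definitions and treats arbitrary links. Section 3 deals with tame links and with computation. Section 4 determines when the parametric rate is possible. The proofs are collected in the Appendix.

# 2 Detection of local alternatives

Fix an integer $s>d/2$, a constant $L\ge1$ and a level $\alpha\in(0,1)$. Let $\|g\|_{C^k}$ be the largest supremum norm among the partial derivatives of $g$ of order at most $k$, and put

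$$\Sigma=\{g\in C^s([0,1]^d):\|g\|_{C^s}\le L\}.$$

The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^d$.

A *link* is a continuous function $G:I_1\times\dots\times I_d\to\mathbb R$ on a product of open intervals. Let $\mathcal S_G$ be the set of functions (1.2) with continuous components $m_\ell:[0,1]\to I_\ell$. The hypothesis is

$$H_0:\ m\in\mathcal S_G\cap\Sigma .$$

The design density $f_X$, the function $\sigma$ and the error law are unknown. Throughout, they satisfy the following conditions.

- (C1) $f_X\ge1/L$ on $[0,1]^d$ and $\|f_X\|_{C^d}\le L$.
- (C2) $0<\sigma\le L$.

A sequence of tests $\varphi_n$ is *valid* if $\limsup_n\sup E\varphi_n\le\alpha$, where the supremum runs over all models satisfying (C1), (C2) and $H_0$. As in Neumeyer and Van Keilegom (2008), smoothness is imposed on $m$ itself.

A *baseline* $m_0$ is either the zero function or an element of $\mathcal S_G\cap\Sigma$. We consider the alternatives

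$$H_{1n}:\ m=m_0+t_nr,\qquad 0<t_n\to0,$$

where $r$ is bounded, measurable and independent of $n$. Let $\Delta(m)=\inf_{g\in\mathcal S_G}\|m-g\|_1$. The direction $r$ is *transversal* at $m_0$ if

$$\liminf_{t\downarrow0}t^{-1}\Delta(m_0+tr)>0.$$

This says that $t_n$ is the true order of the distance from the model. For the additive link, every direction that is not almost everywhere additive is transversal.

We say that a test *attains the rate* $\rho_n$ at $m_0$ if its power under $H_{1n}$ tends to one for every transversal $r$ whenever $t_n/\rho_n\to\infty$.

For lower bounds we use the *Gaussian model*, in which $X$ is uniform, $\sigma\equiv1$ and $\varepsilon\sim N(0,1)$. Write $P_m$ for the law of the sample in this model. A direction $r$ is *hidden below* $\rho_n$ if every valid test satisfies

$$\limsup_n\int\varphi_n\,dP_{t_nr}\le\alpha\qquad\text{whenever }t_n=o(\rho_n).$$

If a valid test attains $\rho_n$ at zero and some transversal direction is hidden below $\rho_n$, we call $\rho_n$ the *optimal rate at zero*.

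**Theorem 2.1**

*(i) For every link, some valid test attains the rate $\rho_n(d)$ at zero.*

*(ii) There are $G\in C^\infty(\mathbb R^d)$ and $r\in C^\infty([0,1]^d)$, depending only on $d$, such that $r$ is transversal at zero and hidden below $\rho_n(d)$.*

Note that a test in part (ii) may be designed for the single function $r$. It still cannot improve on the minimax rate for testing against all $s$-smooth functions of $d$ variables. The link is built for the purpose, and shows that smoothness of $G$ alone gives no protection against the dimension.

**Remark 2.2** Our lower bounds use the level of a test only in the Gaussian model, along separable $C^\infty$ functions that tend to zero in $C^s$. So they remain true if $f_X$, $\sigma$ and the error distribution are known. All models involved satisfy conditions (C3)–(C6) of Neumeyer and Van Keilegom (2008).

Some uniformity of the level is needed for the question to make sense. The rule that rejects when $n^{-1/2}\log n<|\bar Y_n|<1/\log n$ has limiting level zero at each fixed $m$. Yet if $Er(X)\ne0$ it rejects $n^{-a}r$ for every $a\in(0,1/2)$, whether or not this function is separable.

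# 3 Tame links

We call $G$ *tame* if

$$G(u)=\Gamma\big(\phi_1(u_1),\dots,\phi_d(u_d)\big),$$

where the $\phi_\ell$ are arbitrary real functions and $\Gamma:\mathbb R^d\to\mathbb R$ is semialgebraic. The latter means that the graph of $\Gamma$ is a finite Boolean combination of sets defined by polynomial inequalities. Polynomials, rational functions, minima and the logistic link $\{1+\exp(-\sum_\ell u_\ell)\}^{-1}$ are tame. So is

$$G_*(u)=\big\{u_1\cos(u_3+\dots+u_d)+u_2\sin(u_3+\dots+u_d)\big\}^2,\tag{3.1}$$

because the rational map $a\mapsto\{(1+\mathrm ia)/(1-\mathrm ia)\}^2$ sends $\mathbb R$ onto the unit circle.

**Theorem 3.1**

*(i) For every tame link, some valid test attains the rate $\rho_n(2)=n^{-s/(2s+1)}$ at every baseline.*

*(ii) Let $d\ge4$ and $G=G_*$. Then $r_*(x)=x_1^2+x_2^2$ is transversal at zero and hidden below $\rho_n(2)$.*

Tameness therefore restores a rate that is free of the dimension. In the worst case it is the univariate rate of *estimation*, familiar in separable models from Horowitz and Mammen (2007). We leave the worst rate for tame links open when $d=2,3$.

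The test in part (i) minimizes over the whole hypothesis, and we do not claim that it can be computed quickly. The next result gives evidence that no test with this rate can be. In the *spiked tensor problem* of order $q$, one observes an array $T$ indexed by $\{0,\dots,N\}^q$ and must decide between

$$T=W\qquad\text{and}\qquad T=\lambda\,\xi_1\otimes\dots\otimes\xi_q+W.$$

Here $W$ has independent $N(0,1)$ entries, and the $\xi_\ell$ are independent vectors of independent uniform signs. The tensor PCA conjecture, in its version with independent factors, concerns $q\ge3$ and $\lambda=N^{-q/4-\epsilon}$ with $\epsilon>0$. It asserts that no polynomial-time test keeps the sum of its two error probabilities bounded away from one. For background and evidence see Montanari and Richard (2014), Kunisky, Wein and Bandeira (2019) and Brennan and Bresler (2020). We allow algorithms to use real arithmetic, square roots, and uniform and normal random variables.

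**Theorem 3.2** *Let $d\ge5$, $q=d-2$ and $G=G_*$. Suppose that a valid polynomial-time test has power tending to one under $P_{n^{-a}r_*}$ for some $a>2s/(4s+q)$. Then, for some $\epsilon>0$, there is a polynomial-time test for the spiked tensor problem of order $q$ with $\lambda=N^{-q/4-\epsilon}$ whose error probabilities sum to at most $\alpha+o(1)$.*

Under the conjecture, the alternatives $n^{-a}(x_1^2+x_2^2)$ with

$$\frac{2s}{4s+d-2}<a<\frac{2s}{4s+2}$$

are thus detectable, but not in polynomial time.

# 4 Testing at the parametric rate

A link is *essentially multi-affine* if $G(u)=P(\phi_1(u_1),\dots,\phi_d(u_d))$, where the $\phi_\ell$ are continuous and $P$ is a polynomial of degree at most one in each variable. Sums, products and mixed forms such as $u_1+u_2u_3$ are examples.

A link is *scale invariant* if $c\,\mathcal S_G=\mathcal S_G$ for all $c>0$, so that separability does not depend on the unit of $Y$. It is *monotone* if, for each $\ell$, it is everywhere nondecreasing or everywhere nonincreasing in $u_\ell$.

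**Theorem 4.1**

*(i) If $G$ is essentially multi-affine, some valid test attains the rate $n^{-1/2}$ at zero. If $G=P$ on $\mathbb R^d$, the test attains this rate at every baseline.*

*(ii) Let $G$ be tame, $C^\infty$ and scale invariant, but not essentially multi-affine. Then some $r\in C^\infty([0,1]^d)$, depending only on $G$, is transversal at zero and hidden below $\rho_n(1)$.*

**Theorem 4.2** *For every monotone link, some valid test attains the rate $\rho_n(1)$ at zero.*

**Corollary 4.3** *Let $G$ be tame, $C^\infty$ and scale invariant. A valid test attaining the rate $n^{-1/2}$ at zero exists if and only if $G$ is essentially multi-affine. If $G$ is monotone and not essentially multi-affine, the optimal rate at zero is $n^{-2s/(4s+1)}$. This applies to*

$$G(u)=(u_1+\dots+u_d)^\gamma,\qquad u\in(0,\infty)^d,\quad\gamma\in\mathbb Q\setminus\{0,1\}.\tag{4.1}$$

The family (4.1) includes the generalized additive models with inverse link ($\gamma=-1$) and with square root link ($\gamma=2$).

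**Remark 4.4** The case $\gamma=2$ shows the mechanism. Put $b=10+x_1$, $a=\{2(122-b^2)\}^{1/2}$ and $y=x_2-1/2$. Then $b-a+y>2$, so

$$\{b+a\cos(2\pi\Theta(x_1))+y\}^2$$

is separable for every continuous phase $\Theta$. Its average over a uniform phase is

$$r(x)=122+2(10+x_1)y+y^2 .$$

The last step in the proof of Theorem 4.1(ii) shows that $r$ is hidden below $\rho_n(1)$. After multiplication by $t_n$, the oscillation and the departure from the model that it mimics have the same order. This is why no finite smoothness removes the effect.

The function $r$ decreases in $x_1$ when $x_2<1/2$ and increases when $x_2>1/2$. By Lemma A.2, it has positive distance from the union of all $\mathcal S_G$ with $G$ monotone. The proof of Theorem 4.2 applies unchanged to any subset of this union. Hence $\rho_n(1)$ is also the optimal rate at zero for testing additivity up to an *unknown* increasing link.

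**Remark 4.5** For (4.1) with $\gamma>0$, a bound on the $C^k$-norms of the components does not restore the rate $n^{-1/2}$. Apply the construction with an integer $s'\ge\max(s,\gamma k)$ in place of $s$. In the notation of Lemma A.1, the components then have $C^k$-norm $O(c_n^{1/\gamma}N^k)=o(1)$. So the direction stays hidden below $n^{-2s'/(4s'+1)}$.

All our lower bounds concern the baseline zero. They make no assertion about baselines near which the model is regular, and they are consistent with the results of Neumeyer and Van Keilegom (2008) on additivity. The tests constructed below serve to show that the bounds are sharp, and their constants are not calibrated for practical use.

# Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$, on the grid sizes $N$ and $J$, or on the unknown model. Let $E_J$ be the operator that averages a function over each of the $J^d$ cubes of side $1/J$. For bounded $r$ we have $\|r-E_Jr\|_2\to0$ as $J\to\infty$.

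The first lemma is the usual second moment method [Ingster and Suslina (2003)], with the mixture placed in the hypothesis.

**Lemma A.1** *Let $1\le\kappa\le d$ and $r\in C^\infty([0,1]^d)$. Suppose that for each $N\ge1$ there is a random function $D_N$, with independent copy $D_N'$, such that*

*(a) $c(r+D_N)\in\mathcal S_G$ for all rational $c>0$;*

*(b) $\|r+D_N\|_{C^k}\le CN^k$ for $k=0$ and $k=s$;*

*(c) $E\exp(\lambda\langle D_N,D_N'\rangle)\le\exp(C\lambda^2N^{-\kappa})$ whenever $C\lambda^2N^{-\kappa}\le1$.*

*Then $r$ is hidden below $\rho_n(\kappa)$.*

**Proof.** Let $t_n=o(\rho_n(\kappa))$ and $N=\lceil n^{2/(4s+\kappa)}\rceil$. Choose a rational $c_n\in[t_n,t_n+1/n]$. Since $\kappa<2s$,

$$c_nN^s\to0,\qquad n^2c_n^4N^{-\kappa}\to0,\qquad nc_n^4\to0.$$

By (a) and (b), every realization of $c_n(r+D_N)$ satisfies $H_0$ for large $n$. Let $\bar P$ be the mixture of the laws $P_{c_n(r+D_N)}$. The Gaussian likelihood formula and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give

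$$\int\Big(\frac{d\bar P}{dP_{c_nr}}\Big)^2dP_{c_nr}
=E\Big(\int e^{c_n^2D_N(x)D_N'(x)}dx\Big)^n
\le e^{Cnc_n^4}\,E\exp\big(nc_n^2\langle D_N,D_N'\rangle\big).$$

By (c), the right side is at most $1+o(1)$. Hence the total variation distance between $\bar P$ and $P_{c_nr}$ tends to zero. The Kullback–Leibler divergence between $P_{c_nr}$ and $P_{t_nr}$ is at most $\|r\|_2^2/(2n)$. A valid test rejects with probability at most $\alpha+o(1)$ under $\bar P$, and therefore also under $P_{t_nr}$. $\square$

**Lemma A.2** *Let $f_k\to r$ in $L^1$, and let finitely many nondegenerate intervals $A_{\ell,i}\subset[0,1]$ be given for each $\ell$. Then there are points $x_{\ell,i}\in A_{\ell,i}$ and a subsequence along which $f_k\to r$ at all grid points $(x_{1,i_1},\dots,x_{d,i_d})$.*

**Proof.** Take a subsequence that converges almost everywhere. Draw the $x_{\ell,i}$ independently and uniformly from their intervals. Each grid point has a density, so almost every draw works. $\square$

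If $r$ is not transversal at zero, Lemma A.2 applies to a sequence $f_k=g_k/t_k$ with $g_k\in\mathcal S_G$ and $t_k>0$.

The next lemma gives a minimum distance test in the manner of Yatracos (1985). For a class $\mathcal W$ of functions $w:[0,1]^d\to[-1,1]$ put

$$\tau(m)=\inf_{g\in\mathcal S_G\cap\Sigma}\ \sup_{w\in\mathcal W}\Big|\int(m-g)wf_X\Big|.$$

**Lemma A.3** *Suppose that for all probability measures $\nu$ and all $\eta\in(0,1]$, the class $\mathcal W=\mathcal W_n$ can be covered by $\exp(V_n/\eta)$ balls of radius $\eta$ in $L^2(\nu)$, where $V_n\ge1$. Then there is a valid test whose power tends to one under $H_{1n}$ whenever $\tau(m)(n/V_n)^{1/2}\to\infty$.*

**Proof.** We may assume $\mathcal S_G\cap\Sigma\neq\emptyset$. Replace this set and $\mathcal W$ by countable $L^1$-dense subsets, which does not change $\tau$. Let

$$T_n=\inf_g\sup_w\Big|n^{-1}\sum_{i=1}^n\{Y_i-g(X_i)\}w(X_i)\Big|.$$

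The functions $(y-g(x))w(x)$ have envelope $F=|y|+L$, and

$$|(y-g)w-(y-g')w'|\le F|w-w'|+\|g-g'\|_\infty.$$

The entropy of $\Sigma$ in supremum norm is at most $C\eta^{-d/s}$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. So the product class has uniform entropy at most $C(V_n/\eta+\eta^{-d/s})$ relative to $F$. As $d/s<2$, its entropy integral is at most $CV_n^{1/2}$.

By Theorem 2.14.1 of the same book, the expected supremum of the empirical process is at most a constant times this integral times $(EF^2)^{1/2}$. Thus

$$E|T_n-\tau(m)|\le C_0(V_n/n)^{1/2}\qquad\text{if }|m|\le L+1.$$

Under $H_0$ we have $\tau(m)=0$. Reject when $T_n>C_0\alpha^{-1}(V_n/n)^{1/2}$. Markov's inequality gives both assertions. $\square$

Our second test estimates how much of $m$ a coarse histogram misses. The same idea underlies the confidence sets of Robins and van der Vaart (2006).

**Lemma A.4** *Let $\kappa\in\{1,d\}$ and $J=\lceil\log n\rceil$. Let $N$ be the least multiple of $J$ that is at least $n^{2/(4s+\kappa)}$. Suppose that $Q$ is an orthogonal projection in $L^2$ of rank at most $CN^\kappa$, with $QE_J=0$ and $\|Qf\|_1\le C\|f\|_1$ for all $f$, and that*

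$$\|g-E_Jg\|_1\le C(\|Qg\|_1+N^{-s})\qquad\text{for all }g\in\mathcal S_G\cap\Sigma.\tag{A.1}$$

*Then some valid test attains the rate $\rho=\rho_n(\kappa)$ at zero.*

**Proof.** Use the first half of the sample to estimate $f_X$ by a histogram $\hat f$ with $\lceil\log^2n\rceil^d$ cells, truncated below at $1/L$. Its bias is $O(\log^{-2}n)$. By Chebyshev's inequality and a union bound,

$$\|f_X/\hat f-1\|_\infty\le\eta:=1/\log n$$

with probability tending to one, uniformly under (C1). Condition on a first half with this property. Put $\mu=mf_X/\hat f$, so that $|\mu-m|\le\eta|m|$.

For the remaining $n'$ observations let $Z_i=Y_i/\hat f(X_i)$. Identify the projections with their kernels and define

$$\hat\mu=\frac1{n'}\sum_iZ_iE_J(\cdot,X_i),\qquad
\hat U=\frac1{n'(n'-1)}\sum_{i\ne j}Z_iZ_jQ(X_i,X_j),\qquad \hat R=\max(\hat U,0)^{1/2}.$$

Then $E\hat\mu=E_J\mu$ and $E\hat U=\|Q\mu\|_2^2$. If $|m|\le L+1$, then $E(Z_i^2\mid X_i)\le C$. Therefore $E\|\hat\mu-E_J\mu\|_2^2\le CJ^d/n\le C\rho^2$, and the variance formula for U-statistics gives

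$$\operatorname{Var}\hat U\le C\big(\|Q\mu\|_2^2/n+N^\kappa/n^2\big)\le C\big(\rho^2\|Q\mu\|_2^2+\rho^4\big).$$

For $a>0$ we have $|\hat R-a|\le|\hat U-a^2|/a$, and for $a\ge0$ we have $|\hat R-a|\le|\hat U-a^2|^{1/2}$. Use the first bound if $a=\|Q\mu\|_2\ge\rho$, and the second otherwise. This gives, uniformly in the model,

$$\|\hat\mu-E_J\mu\|_1=O_P(\rho),\qquad \hat R=\|Q\mu\|_2+O_P(\rho).\tag{A.2}$$

Under $H_0$, (A.1), (A.2) and $N^{-s}\le\rho$ yield

$$\|m-\hat\mu\|_1\le C(\hat R+\eta\|m\|_1)+O_P(\rho).$$

Insert $\|m\|_1\le\|\hat\mu\|_1+\|m-\hat\mu\|_1$ and absorb the last term, using $\eta\to0$. Since $\Delta(\hat\mu)\le\|m-\hat\mu\|_1$, the test that rejects when

$$\Delta(\hat\mu)>A\big(\hat R+\eta\|\hat\mu\|_1+\rho\big)\tag{A.3}$$

is valid for a sufficiently large constant $A$.

Now let $m=t_nr$ with $r$ transversal and $t_n/\rho\to\infty$. Then $\|\hat\mu-t_nr\|_1=o_P(t_n)$. Because $QE_J=0$, we also have $\|Q\mu\|_2\le\|\mu-t_nE_Jr\|_2=o(t_n)$. So the right side of (A.3) is $o_P(t_n)$, while the left side is at least $\Delta(t_nr)-o_P(t_n)$. The power tends to one. $\square$

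**Proof of Theorem 2.1.** (i) Let $\Pi_N$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ in each variable on each cube of side $1/N$. It is bounded on $L^1$ uniformly in $N$. By Taylor's formula, $\|g-\Pi_Ng\|_2\le CN^{-s}$ for $g\in\Sigma$. Apply Lemma A.4 with $\kappa=d$ and $Q=\Pi_N-E_J$.

(ii) *The direction.* Choose open intervals $B_1,\dots,B_4$ with disjoint closures in $(0,1)$. Let $\beta_i\ge0$ be smooth on $\mathbb R$ and positive exactly on $B_i$. Let $\zeta_i:\mathbb R\to[0,1]$ be smooth and equal to one on $B_i$, with pairwise disjoint supports in $(0,1)$. Define on $\mathbb R^d$

$$r(x)=-1+\sum_{i=1}^4\Big\{\prod_{\ell}\zeta_i(x_\ell)+\prod_\ell\beta_i(x_\ell)\Big\}.$$

Call an index $b\in\{1,\dots,4\}^d$ diagonal if all its entries agree. On the box $\prod_\ell B_{b_\ell}$, the function $r$ is positive if $b$ is diagonal and equals $-1$ otherwise.

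*The perturbations.* Put $K=4d+1$. Since $4^d-4\ge K+1$, we can choose distinct non-diagonal indices $b^0,b^1,\dots,b^K$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/(3K),1-1/(3K)]$. For signs $\xi_{k,j}$ put

$$D_N(x)=\frac12\sum_{k=1}^K\ \sum_{j\in\{-1,\dots,N\}^d}\xi_{k,j}\prod_{\ell=1}^d\zeta_{b^k_\ell}(x_\ell)\,\psi\big(Nx_\ell-j_\ell-k/K\big).$$

The summands have disjoint supports. Every function $g=r+D_N$ has the following properties.

1. The set $\{g>0\}$ equals $\bigcup_iB_i^d$.
2. $g=-1$ on the box with index $b^0$.
3. For any points $y_{\ell,i}\in B_i$ there is a $k\ge1$ with $g(y_{1,b_1^k},\dots,y_{d,b_d^k})\in\{-1/2,-3/2\}$.

The first two follow from the definitions. For the third, each of the $4d$ numbers $Ny_{\ell,i}$ is within $1/(3K)$ of $k/K+\mathbb Z$ for at most one $k\in\{1,\dots,K\}$. Some $k$ is avoided by all of them, and at the corresponding point $|D_N|=1/2$.

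*The link.* Enumerate as $(c_p,g_p)$, $p\ge1$, all pairs of a positive rational number and a function $r+D_N$, for any $N$ and any signs. Let $\omega\ge0$ be smooth, supported in $(-1,2)$ and equal to one on $[0,1]$. Set

$$G(u)=\sum_{p\ge1}c_p\,g_p(u_1-3p,\dots,u_d-3p)\prod_{\ell=1}^d\omega(u_\ell-3p).$$

The sum is locally finite, so $G\in C^\infty(\mathbb R^d)$.

*The direction is hidden.* The components $m_\ell(x_\ell)=x_\ell+3p$ show that $c_pg_p\in\mathcal S_G$. This is condition (a) of Lemma A.1, and (b) is clear. Take the signs independent and uniform. Then

$$\langle D_N,D_N'\rangle=\sum_{k,j}a_{k,j}\xi_{k,j}\xi'_{k,j},\qquad 0\le a_{k,j}\le N^{-d},\qquad\sum_{k,j} a_{k,j}\le1.$$

The inequality $\cosh z\le e^{z^2/2}$ gives (c) with $\kappa=d$.

*The direction is transversal.* Suppose not. By Lemma A.2 there are points $x_{\ell,i}\in B_i$ and a function $f=t^{-1}G(m_1,\dots,m_d)$, $t>0$, that is positive at the four diagonal grid points and lies in $[-1.1,-0.9]$ at all the others. By property 1, for each $i$ there are $p(i)$ and $\pi(i)$ with

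$$m_\ell(x_{\ell,i})\in3p(i)+B_{\pi(i)}\qquad\text{for all }\ell.$$

For $i\ne i'$ consider the grid point with index $(i,i',\dots,i')$. If $p(i)\ne p(i')$, then $f=0$ there. If $p(i)=p(i')$ and $\pi(i)=\pi(i')$, then $f>0$ there. Both are impossible. So all $p(i)$ equal one value $p$, and $\pi$ is a permutation.

In particular $\pi$ permutes the non-diagonal indices. By properties 2 and 3, the values of $f$ at non-diagonal grid points include $-c$ and one of $-c/2$ and $-3c/2$, where $c=c_p/t$. These cannot both lie in $[-1.1,-0.9]$. $\square$

**Proof of Theorem 3.1.** (i) Let $N=\lceil n^{1/(2s+1)}\rceil$ and $J=\lfloor N^{1/d}\rfloor$. On each cube of side $1/N$, let $\mathcal I_N$ be tensor product Lagrange interpolation with $s$ equally spaced interior nodes per axis. Then $\|g-\mathcal I_Ng\|_\infty\le CN^{-s}$ for $g\in\Sigma$. Let $\mathcal W$ consist of all functions $2\cdot\mathbf 1\{f>0\}-1$ with

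$$f=\mathcal I_N(cg'-g)+v,\qquad g,g'\in\mathcal S_G,\quad c\in\{0,1\},\quad v=E_Jv.$$

We bound the Vapnik–Chervonenkis dimension of the sets $\{f>0\}$. The function $f$ is determined by $K=2dsN+J^d+1\le CN$ real parameters. They are the values of $\phi_\ell\circ m_\ell$ and $\phi_\ell\circ m_\ell'$ at the $sN$ nodes on each axis, the values of $v$, and $c$.

For a given $x$, the condition $f(x)>0$ is one fixed semialgebraic condition in $2ds+2$ of these parameters and the $s^d$ Lagrange weights at $x$. By the Tarski–Seidenberg theorem, it is decided by the signs of at most $b$ polynomials of degree at most $b$ in the parameters. Here $b$ depends only on $\Gamma$, $d$ and $s$.

Warren's bound states that $M'\ge K$ polynomials of degree at most $b$ in $K$ variables have at most $(8ebM'/K)^K$ sign vectors [Goldberg and Jerrum (1995)]. If $M\ge K$ points are shattered, then $2^M\le(8eb^2M/K)^K$, and so $M\le CN$. By Theorem 2.6.4 in van der Vaart and Wellner (1996), $\mathcal W$ has uniform entropy at most $CN\log(e/\eta)$. Lemma A.3 therefore applies with $V_n=CN$, and $(V_n/n)^{1/2}\le C\rho_n(2)$.

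Let $m=m_0+t_nr$ with $r$ transversal and $t_n/\rho_n(2)\to\infty$. For $g\in\mathcal S_G\cap\Sigma$ take $f=\mathcal I_N(m_0-g)+t_nE_Jr$ and the associated $w\in\mathcal W$. Uniformly in $g$,

$$\|m-g-f\|_1\le CN^{-s}+t_n\|r-E_Jr\|_1=o(t_n).$$

Since $fw=|f|$ and $1/L\le f_X\le L$,

$$\int(m-g)wf_X\ge L^{-1}\|f\|_1-o(t_n)\ge L^{-1}\Delta(m)-o(t_n).$$

Hence $\liminf\tau(m)/t_n>0$, and Lemma A.3 gives the assertion.

(ii) Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(y)^2+\psi(y-1)^2=1$ on $[0,1]$. For independent uniform signs $\xi_{\ell,j}$ put

$$z_\ell(y)=\sum_{j=0}^N\xi_{\ell,j}\,\mathrm i^j\,\psi(Ny-j),\qquad y\in[0,1],\quad\ell=3,\dots,d.$$

This is a smooth version of minimum shift keying in signal transmission [Pasupathy (1979)]. At most two consecutive terms are nonzero at each $y$, one real and one imaginary, so $|z_\ell|=1$. Hence $z_\ell=\exp(2\mathrm im_\ell)$ for a smooth real function $m_\ell$.

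Take $m_1(x_1)=(2c)^{1/2}x_1$ and $m_2(x_2)=(2c)^{1/2}x_2$. The identity

$$G_*(u)=\tfrac12(u_1^2+u_2^2)+\tfrac12\operatorname{Re}\big\{(u_1-\mathrm iu_2)^2e^{2\mathrm i(u_3+\dots+u_d)}\big\}$$

gives $G_*(m_1,\dots,m_d)=c(r_*+D_N)$ for every $c>0$, where

$$D_N(x)=\operatorname{Re}\Big\{(x_1-\mathrm ix_2)^2\prod_{\ell=3}^dz_\ell(x_\ell)\Big\}.\tag{A.4}$$

Conditions (a) and (b) of Lemma A.1 follow.

For (c), condition on $D_N'$ and on the signs with $\ell\ge5$. Then $\langle D_N,D_N'\rangle=\xi_3^\top A\xi_4$ for a matrix $A$ with entries bounded by $16/N^2$. Its Frobenius norm satisfies $\|A\|_F^2\le CN^{-2}$. Since $\cosh z\le e^{z^2/2}$, replacing first $\xi_3$ and then $\xi_4$ by a standard normal vector can only increase the exponential moment. Thus

$$E\exp(\lambda\xi_3^\top A\xi_4)\le\det(\mathrm{Id}-\lambda^2A^\top A)^{-1/2}\le\exp(\lambda^2\|A\|_F^2)$$

when $\lambda^2\|A\|_F^2\le1/2$. This is (c) with $\kappa=2$.

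It remains to prove transversality. For fixed $x_3,\dots,x_d$, the square root of a positive multiple of a function in $\mathcal S_{G_*}$ has the form $|a(x_1)+b(x_2)|$. So some signed sum of its values at the four corners of any rectangle is zero. This property passes to pointwise limits.

At the corners of the unit square, $r_*^{1/2}$ takes the values $0,1,1,\sqrt2$. All signed sums of these have modulus at least $2-\sqrt2$. The sums remain nonzero if the corner coordinates move within $[0,1/20]$ and $[19/20,1]$. By Lemma A.2, $r_*$ is transversal. $\square$

**Proof of Theorem 3.2.** The spiked tensor is embedded in the hypothesis, so that a rejection certifies the absence of a spike. Wang, Berthet and Plan (2016) use this principle for another certification problem.

Given $N$, put $n=\lceil N^{2s+q/2}\rceil$ and $t=n^{-a}$. Define $\epsilon>0$ by $a(2s+q/2)=s+2\epsilon$, so that $t\le N^{-s-2\epsilon}$. Let $\lambda=N^{-q/4-\epsilon}$. For $j=(j_3,\dots,j_d)\in\{0,\dots,N\}^q$ put

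$$e_j(x)=\operatorname{Re}\{(x_1-\mathrm ix_2)^2\,\mathrm i^{j_3+\dots+j_d}\}\prod_{\ell=3}^d\psi(Nx_\ell-j_\ell).$$

Then (A.4) reads $D_N=\sum_je_j\prod_{\ell\ge3}\xi_{\ell,j_\ell}$.

Draw $X_1,\dots,X_n$ uniformly and form the matrix $B=(e_j(X_i))_{i,j}$. Its entries are bounded by 2, and each row has at most $2^q$ nonzero entries. Since $n/N^q\ge N^{2s-q/2}$ grows polynomially, Chernoff's bound shows that with probability tending to one each column has at most $2n(2/N)^q$ nonzero entries. If this event fails, give an arbitrary answer.

The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. On the above event, therefore,

$$(t/\lambda)^2\|B\|^2\le C(t/\lambda)^2nN^{-q}\le CN^{-2\epsilon}<1$$

for large $N$. Given the design, draw $Z\sim N(0,\mathrm{Id}-(t/\lambda)^2BB^\top)$ independently of $T$, using a Cholesky factorization. Regard $T$ as a vector and set

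$$Y_i=t\,r_*(X_i)+(t/\lambda)(BT)_i+Z_i .$$

This takes polynomial time. Given the design and the signs, the noise vector $(t/\lambda)BW+Z$ is standard normal.

If $T=W$, the sample has law $P_{tr_*}$ up to $o(1)$ in total variation. The test then rejects with probability tending to one.

If $T$ is spiked, the sample has law $P_{t(r_*+D_N)}$ given the signs, up to the same error. Since $tN^s\to0$, this regression function satisfies $H_0$. The test then rejects with probability at most $\alpha+o(1)$.

Declaring $T=W$ exactly when the test rejects proves the theorem. $\square$

**Proof of Theorem 4.1.** (i) Let $\mathcal W$ be the unit ball of $C^d([0,1]^d)$. Its entropy in supremum norm is at most $C/\eta$, so Lemma A.3 applies with $V_n=C$. It suffices to show that $\liminf\tau(m)/t_n>0$ for $m=m_0+t_nr$ with $r$ transversal.

Divide $[0,1]$ into intervals $A_1,\dots,A_J$ of equal length. Let $k_j\le2J$ be a smooth probability density supported in $A_j$, and put $Kv=\sum_j\mathbf 1_{A_j}\int vk_j$. Then $K1=1$, the norm of $K$ on $L^1$ is at most 2, and $Kv\to v$ in $L^1$ as $J\to\infty$.

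If $m_0=0$, take $K_\ell=K$ for all $\ell$. If $G=P$ and $m_0=P(v_1^0,\dots,v_d^0)$, take

$$K_\ell v=Kv+(v_\ell^0-Kv_\ell^0)\int va_\ell .$$

Here $a_\ell$ is a fixed smooth function with $\int a_\ell=0$ and $\int v^0_\ell a_\ell=1$, or $a_\ell=0$ if $v_\ell^0$ is constant. Then $K_\ell$ fixes $1$ and $v_\ell^0$, and $K_\ell-K\to0$ in operator norm on $L^1$.

Let $\mathbf K=K_1\otimes\dots\otimes K_d$. Because $P$ is multi-affine and $K_\ell1=1$,

$$\mathbf K\,P(v_1,\dots,v_d)=P(K_1v_1,\dots,K_dv_d).\tag{A.5}$$

In both cases $\mathbf Km_0=m_0$. Also $\mathbf Kr\to r$ in $L^1$, since this holds for products of continuous functions and the operators are uniformly bounded.

Next, $\mathbf K$ maps $\mathcal S_G$ into its $L^1$-closure. In the first case, the intermediate value theorem shows that $K(\phi_\ell\circ m_\ell)$ is the composition of $\phi_\ell$ with an $I_\ell$-valued step function. In the second case, the components in (A.5) are bounded and measurable. In either case we can approximate them almost everywhere by continuous components with values in a fixed compact interval, and use dominated convergence.

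Finally, $\mathbf Kf$ depends linearly on finitely many integrals of $f$ against smooth functions. After division by $f_X$, these functions have $C^d$-norm bounded by a constant depending on $J$. So for $g\in\mathcal S_G\cap\Sigma$ and a constant $C_J$,

$$\Delta(m)\le\|m-\mathbf Kg\|_1\le t_n\|r-\mathbf Kr\|_1+C_J\sup_{w\in\mathcal W}\Big|\int(m-g)wf_X\Big|.$$

Fix $J$ so large that $\|r-\mathbf Kr\|_1<\liminf\Delta(m)/t_n$, and take the infimum over $g$.

(ii) The direction will be an average over rapid oscillations of one component, as in the theory of Young measures [Tartar (1979)].

*Three independent sections.* Suppose that, for each $\ell$, the functions obtained from $G$ by fixing $u_\ell$ all lie on one affine line. Then there are $a_\ell,b_\ell\in I_\ell$ and a continuous $\phi_\ell$ with

$$G(u)=\{1-\phi_\ell(u_\ell)\}\,G(u)|_{u_\ell=a_\ell}+\phi_\ell(u_\ell)\,G(u)|_{u_\ell=b_\ell}.$$

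Applying these identities in turn shows that $G$ is essentially multi-affine, which was excluded.

After relabelling the coordinates, there are thus three affinely independent sections $G(a_i,\cdot)$, with $a_0,a_1,a_2\in I_1$. We can then choose $v,v'\in I_2\times\dots\times I_d$ such that the curve

$$H(u)=\big(G(u,v),G(u,v')\big)\in\mathbb R^2$$

takes three non-collinear values at $a_0,a_1,a_2$. Let $\mathcal C$ be the set of averages $\int_0^1H(U(\theta))d\theta$ over smooth functions $U:\mathbb R/\mathbb Z\to I_1$. Smoothing step functions with values $a_0,a_1,a_2$ shows that the closure of $\mathcal C$ contains a nondegenerate triangle.

*A transversal direction.* Let $M=2d-1$. Let $\mathcal T\subset\mathbb R^{2M}$ be the closure of the set of all vectors

$$\big(G(u_i,w),G(u_i,w')\big)_{i\le M},\qquad u_i\in I_1,\quad w,w'\in I_2\times\dots\times I_d.$$

By tameness, $\mathcal T$ lies in the closure of a semialgebraic image of $\mathbb R^{M+2(d-1)}=\mathbb R^{2M-1}$. Semialgebraic maps and closure do not increase dimension [Bochnak, Coste and Roy (1998), Section 2.8]. So $\mathcal T$ has empty interior and cannot contain $\mathcal C^M$. Choose smooth $U_1,\dots,U_M$ with

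$$\Big(\int_0^1H(U_i(\theta))\,d\theta\Big)_{i\le M}\notin\mathcal T.\tag{A.6}$$

Take disjoint nondegenerate closed intervals $A_1,\dots,A_M\subset[0,1]$ and a smooth partition of unity $(\omega_i)$ with $\omega_i=1$ on $A_i$. Put $U(x_1,\theta)=\sum_i\omega_i(x_1)U_i(\theta)\in I_1$. For $\ell\ge2$ let $m_\ell:[0,1]\to I_\ell$ be smooth, equal to $v_\ell$ on $[0,1/3]$ and equal to $v_\ell'$ on $[2/3,1]$. Define the smooth function

$$r(x)=\int_0^1G\big(U(x_1,\theta),m_2(x_2),\dots,m_d(x_d)\big)\,d\theta.$$

For any $x_{1,i}\in A_i$, $y\in[0,1/3]^{d-1}$ and $y'\in[2/3,1]^{d-1}$, the vector $(r(x_{1,i},y),r(x_{1,i},y'))_{i\le M}$ is the one in (A.6). For a function in $\mathcal S_G$ the corresponding vector lies in $\mathcal T$. By scale invariance and Lemma A.2, $r$ is transversal at zero.

*The direction is hidden.* Let $\theta_0,\dots,\theta_N$ be independent and uniform on $\mathbb R/\mathbb Z$. Let $\delta_j\in[0,1)$ represent $\theta_{j+1}-\theta_j$. Take a smooth $S:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1, and put

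$$\Theta(y)=\theta_j+S(Ny-j)\,\delta_j\pmod1,\qquad j/N\le y\le(j+1)/N.$$

This is a smooth map into the circle, and its $k$th derivative is $O(N^k)$. Since $\theta_j$ and $\delta_j$ are independent, $\Theta(y)$ is uniform for each $y$. Set

$$D_N(x)=G\big(U(x_1,\Theta(x_1)),m_2(x_2),\dots,m_d(x_d)\big)-r(x).$$

Condition (a) of Lemma A.1 follows from scale invariance. Condition (b) follows from the chain rule, because the arguments of $G$ stay in a fixed compact set.

We have $ED_N(x)=0$ for every $x$, so $\langle D_N,D_N'\rangle$ has mean zero given $D_N'$. Changing one $\theta_j$ alters $D_N$ on a set of volume at most $2/N$, and so changes the inner product by at most $C/N$. A centred function of independent variables with bounded differences $c_j$ has moment generating function at most $\exp(\lambda^2\sum_jc_j^2/8)$ [McDiarmid (1989)]. This gives (c) with $\kappa=1$. $\square$

**Proof of Theorem 4.2.** Take $J$ and $N$ as in Lemma A.4 with $\kappa=1$. Let $\bar g_\ell(x_\ell)=\int g(x)\,dx_{-\ell}$ be the integral of $g$ over all other coordinates. Put $Q_\ell g=(\Pi_N-E_J)\bar g_\ell$, with $\Pi_N$ as in the proof of Theorem 2.1.

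The $Q_\ell$ are orthogonal projections of rank at most $sN$. Their ranges consist of mean zero functions of different coordinates, and so are mutually orthogonal. Hence $Q=\sum_\ell Q_\ell$ is an orthogonal projection. It is bounded on $L^1$ uniformly in $n$ and satisfies $QE_J=0$. Integrating out $x_{-\ell}$ gives $\|Q_\ell g\|_1\le\|Qg\|_1$.

Let $g\in\mathcal S_G\cap\Sigma$. For fixed $a$ and $b$, monotonicity implies that $g(a,x_{-\ell})-g(b,x_{-\ell})$ does not change sign as $x_{-\ell}$ varies. Thus

$$\int|g(a,x_{-\ell})-g(b,x_{-\ell})|\,dx_{-\ell}=|\bar g_\ell(a)-\bar g_\ell(b)|.$$

Let $E^{(\ell)}$ average over the intervals $A_1,\dots,A_J$ of length $1/J$ in coordinate $\ell$ only. Then

$$\|g-E^{(\ell)}g\|_1\le\sum_jJ\iint_{A_j^2}|\bar g_\ell(a)-\bar g_\ell(b)|\,da\,db
\le2\|\bar g_\ell-E_J\bar g_\ell\|_1\le2\|Q_\ell g\|_1+CN^{-s}.$$

The operator $E_J$ is the product of the $L^1$-contractions $E^{(\ell)}$, so $\|g-E_Jg\|_1\le\sum_\ell\|g-E^{(\ell)}g\|_1$. This proves (A.1), and Lemma A.4 applies. $\square$

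**Proof of Corollary 4.3.** Since $n^{-1/2}=o(\rho_n(1))$, the first two assertions follow from Theorems 4.1 and 4.2. The links (4.1) are tame, smooth, monotone and scale invariant.

If one of them were essentially multi-affine, the functions $y\mapsto(a+y)^\gamma$, $a>0$, would span a space of dimension at most two. That space would contain their first two derivatives in $a$. For $\gamma\ne0,1$ it would then contain the three linearly independent functions $(a+y)^\gamma$, $(a+y)^{\gamma-1}$ and $(a+y)^{\gamma-2}$, which is impossible. $\square$
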